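\documentclass{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\inte}{\mathrm{int}}

\title{Computing LTL contracts for Incomplete B\"uchi Automata\\ and star height over star-free languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

In top-down development, a system is first described by a model in which some states are black boxes, and the boxes are then handed to different developers. Menghi, Spoletini and Ghezzi~\cite{msg} formalize such models as Incomplete B\"uchi Automata (IBAs). For each box they compute an automaton against which replacements can be checked, and they propose to read it as a contract. Contracts, however, are usually written in Linear Temporal Logic (LTL), which is weaker than B\"uchi automata. This report determines when the obligations of a model can be divided among its boxes using LTL alone.

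We are given an IBA and two $\omega$-regular languages, the \emph{required behaviors} $\Psi$ and the \emph{claim} $\Phi$. We look for independent contracts, one for each way of crossing a box or of staying in it forever. The model completed by these contracts must have all the behaviors in $\Psi$ and none outside $\Phi$. If $\Phi$ is itself definable in LTL, restricting the contracts to LTL loses nothing (Proposition~\ref{prop:ltl}). For general $\Phi$ the answer depends on where the boxes are placed. We prove the following.
\begin{itemize}
\item The existence of LTL contracts is decidable in elementary time, and the contracts can be computed when they exist (Theorems~\ref{th:main} and~\ref{th:maincomplexity}).
\item When LTL is not enough, one can compute the least number of nested loops that must be put around LTL contracts (Theorem~\ref{th:main}). We call this number the \emph{depth}.
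\item On finite words, the depth is the star height of regular expressions whose atoms are arbitrary star-free languages. This hierarchy is infinite (Proposition~\ref{prop:hierarchy}), and the level of a regular language in it is computable. It is also decidable whether a language equation $\sigma(L)=L'$, with $L$ and $L'$ regular, has a star-free solution $\sigma$ (Corollary~\ref{cor:finite}).
\end{itemize}
These results concern sequential models. For the synchronous product of two models that share components, the problem is undecidable (Proposition~\ref{prop:product}).

Three classical lines of work meet here. Conway~\cite{conway} solved $\sigma(L)=L'$ for unrestricted $\sigma$. His theory has been extended to infinite words and trees~\cite{camino}, and to finite solutions~\cite{bala,kirstenfinite}. Henckell~\cite{henckell}, and Place and Zeitoun~\cite{pz} also for infinite words, decided whether a star-free language lies between two regular languages. This is our problem for a model that consists of one box. With several boxes, or a box on a cycle, a contract has no given lower bound, since the words it must contain depend on how each required behavior is divided among the boxes. Hashiguchi~\cite{hashiguchi} computed the star height, also relative to a \emph{finite} family of atoms, and Kirsten~\cite{kirsten} gave an elementary algorithm for the star height. Our atoms range over an infinite family. We know of no earlier procedure for star-free solutions, even on finite words, or for the star height over star-free atoms. This measure differs from the generalized star height, which allows complements above stars and is at most three according to a recent preprint~\cite{openai}.

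The proof places one fixpoint computation inside another. The inner one is the stabilization used for limitedness problems~\cite{leung,simontropical,kirsten,colcombet}. The outer one works on sets of objects that first-order logic cannot distinguish, as in~\cite{henckell,pz}. The new step is to let the outer set decide which loops survive the inner stabilization, and to prove that the combination is exact.

Section~\ref{sec:modeling} defines designs, contracts and depth. Section~\ref{sec:checking} decides a boundedness problem for automata with counters and unknown star-free labels. Section~\ref{sec:computation} uses it to compute contracts.

\section{Modeling designs and contracts}
\label{sec:modeling}

Section~\ref{sec:systems} describes incomplete systems as automata with unknowns. Section~\ref{sec:contracts} describes the languages that may be given to the unknowns.

\subsection{Modeling incomplete systems}
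\label{sec:systems}

Let $\Sigma$ be a finite alphabet, and let $\X$ and $\Y$ be disjoint finite sets of unknowns.

\begin{mydef}[Design]
A \emph{design} $\D$ consists of a finite set $Q$ of states, a set $Q^0\subseteq Q$ of initial states, a finite set of edges $(p,\lambda,q)$ with $\lambda\in\Sigma\cup\X$, some of which are \emph{accepting}, and a set of \emph{terminal edges} $(p,Y)$ with $Y\in\Y$. An unknown may label several edges.
\end{mydef}

\begin{mydef}[Language of a design]
An \emph{assignment} $\sigma$ gives a \emph{contract} $\sigma(X)\subseteq\Sigma^*$ to each $X\in\X$ and a contract $\sigma(Y)\subseteq\Sigma^\omega$ to each $Y\in\Y$. We put $\sigma(a)=\{a\}$ for $a\in\Sigma$. An infinite word $w$ belongs to $\Lang(\D,\sigma)$ if one of the following holds:
\begin{enumerate}
\item $w=w_0w_1\cdots$ with $w_i\in\sigma(\lambda_i)$, where $\lambda_0\lambda_1\cdots$ labels an infinite path from $Q^0$ with infinitely many accepting edges;
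\item $w=w_0\cdots w_{m-1}w'$ with $w_i\in\sigma(\lambda_i)$ and $w'\in\sigma(Y)$, where $\lambda_0\cdots\lambda_{m-1}$ labels a path from $Q^0$ to a state with a terminal edge labeled $Y$.
\end{enumerate}
\end{mydef}

An IBA is a B\"uchi automaton whose states are either regular states or boxes. It gives a design as follows. An \emph{entry} of a box is an incoming transition or, for an initial box, the start of the run. An \emph{exit} is an outgoing transition. The states of the design are the regular states, the entries and the exits. Each transition becomes an edge with the same letter, attached to its exit or entry where it touches a box. This edge is accepting if it reaches an accepting regular state. Each entry $i$ of a box is joined to each exit $o$ by an edge with a fresh unknown $X_{i,o}$. An accepting box also has accepting edges $X'_{i,o}$, for the crossings that visit an accepting state of the replacement, and terminal edges $Y_i$, for the accepting runs that never leave it. These unknowns correspond to the four kinds of runs of a replacement in~\cite{msg}.

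The language $\Lang(\D,\sigma)$ is monotone in $\sigma$. Hence, if it is contained in the claim, any replacements that stay within their contracts give a correct system, however independently they were written. Replacements that realize the contracts exactly give all of $\Lang(\D,\sigma)$.

\subsection{Modeling the contracts}
\label{sec:contracts}

On finite and on infinite words, LTL, first-order logic with order, and star-free expressions define the same languages~\cite{dg}. We call these languages \emph{star-free}. We write $u\equiv_n v$ if $u$ and $v$ are both finite or both infinite and satisfy the same first-order sentences of quantifier rank $n$. The class of $u$ is $[u]_n$, and we always take $n\ge2$. We use the following standard facts~\cite{dg,pp}.
\begin{itemize}
\item[(F1)] The relation $\equiv_n$ has finitely many classes, which are star-free and computable. They include $\{\epsilon\}$ and $\{a\}$ for $a\in\Sigma$. The relation is compatible with finite and infinite concatenation. A star-free language is a union of $\equiv_n$-classes for all large $n$.
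\item[(F2)] $z^m\equiv_n z^{m+1}$ for every finite word $z$ and $m\ge2^n$.
\item[(F3)] Star-free languages are closed under Boolean operations and concatenation. If $C\subseteq\Sigma^+$ is star-free and $CC\subseteq C$, then $C^\omega$ is star-free.
\item[(F4)] From automata for finitely many regular and $\omega$-regular languages one can compute a morphism $\alpha$ from $\Sigma^*$ onto a monoid of at most exponential size, with $\alpha^{-1}(1)=\{\epsilon\}$, that recognizes the former and \emph{saturates} the latter. Saturating $W$ means that two infinite words $u_0u_1\cdots$ and $v_0v_1\cdots$, with $\alpha(u_i)=\alpha(v_i)$ for all $i$, are both in $W$ or both outside it.
\end{itemize}
The \emph{interior} $\inte_n(L)=\{w\mid[w]_n\subseteq L\}$ is a star-free subset of $L$. It grows with $n$, and it contains any given star-free subset of $L$ when $n$ is large.

\begin{mydef}[Depth]
A language of finite words has \emph{depth} at most $h$ if it is built from star-free languages by union, concatenation and star, with at most $h$ nested stars. A language of infinite words has depth at most $h$ if it is a finite union of languages $KW$ and, when $h\ge1$, of languages $K(K')^\omega$. Here $K\subseteq\Sigma^*$ has depth at most $h$, $W\subseteq\Sigma^\omega$ is star-free, and $K'\subseteq\Sigma^+$ has depth at most $h-1$. The depth of an assignment is the largest depth of its contracts.
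\end{mydef}

Thus depth $0$ means definable in LTL. Every regular or $\omega$-regular language has finite depth.

\begin{mydef}[Contract problem]
Given a design $\D$ and $\omega$-regular languages $\Psi$ and $\Phi$, an assignment $\sigma$ is \emph{sound} if $\Lang(\D,\sigma)\subseteq\Phi$. It is a \emph{solution} if moreover $\Psi\subseteq\Lang(\D,\sigma)$. The \emph{contract problem} asks whether there is a solution of depth at most a given $h$.
\end{mydef}

For example, let $K=\mathit{wait}\cup\mathit{send}\cdot\mathit{wait}^*\cdot\mathit{send}$ and $\Psi=\Phi=(K^*\mathit{ack})^\omega$, so that an even number of messages is sent before each acknowledgment. The design with one state, a loop $X$ and an accepting loop $\mathit{ack}$ has the LTL solution $\sigma(X)=K$, although its largest solution is not star-free. Now take the design that alternates $X$ and $\mathit{ack}$ on a single cycle. A solution must contain, for every $m$, the word $\mathit{send}^{2m}$ or a word beginning with $\mathit{send}^{2m}\mathit{ack}$. By (F2) no such star-free contract is sound. Here the least depth is $1$.

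\begin{proposition}[The depth is unbounded]
\label{prop:hierarchy}
Let $L\subseteq\Sigma^*$ be a regular language of star height $h$, and let $c\notin\Sigma$. Let $L'$ be the image of $L$ under $a\mapsto a(cc)^*$, preceded by $(cc)^*$. Then $L'$ has depth $h$ or $h+1$.
\end{proposition}

\begin{proof}
The upper bound is immediate. For the lower bound, take an expression for $L'$ with star-free atoms and remove its empty subexpressions. For each remaining atom $K$ there are words $u,v$ with $uKv\subseteq L'$. Choose $n$ such that all atoms are unions of $\equiv_n$-classes, and put $m=2^n$. Every word of $L'$ has an even number of letters $c$. By (F2), no word of an atom therefore contains $c^m$.

In each atom, erase $c$ and keep only the resulting words of length at most one. This gives an ordinary regular expression, with no more nested stars, for a subset of $L$. It contains every $a_1\cdots a_k\in L$, because no atom can read two of the $a_i$ in $c^{2m}a_1c^{2m}\cdots a_kc^{2m}$.
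\end{proof}

Since the star height is unbounded~\cite{ds}, so is the depth.

\section{Checking metered automata}
\label{sec:checking}

Two quantities must be bounded together: the quantifier rank of the contracts, and the number of factors in the concatenations that they use. Section~\ref{sec:metered} introduces automata that measure both. Section~\ref{sec:summaries} associates a finite object with such an automaton. Sections~\ref{sec:counterexamples} and~\ref{sec:covers} prove that this object determines whether a common bound exists, and Section~\ref{sec:procedure} gives the procedure.

\subsection{Metered automata}
\label{sec:metered}

\begin{mydef}[Bounded sequence]
A finite or infinite sequence of natural numbers, called \emph{priorities}, is \emph{$n$-bounded} if, for every odd $k$, each segment in which no priority exceeds $k$ contains at most $n$ occurrences of $k$.
\end{mydef}

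Informally, an odd priority increments a counter, and every larger priority resets it. Two properties will be used.
\begin{itemize}
\item[(B1)] The concatenation of an $n$-bounded and an $n'$-bounded sequence is $(n+n')$-bounded.
\item[(B2)] A finite or infinite concatenation of $n$-bounded finite sequences with the same even maximum $l$ is $2n$-bounded.
\end{itemize}
For (B2), an odd $k>l$ does not occur, and for $k<l$ a segment without larger priorities meets at most two of the sequences.

\begin{mydef}[Metered automaton]
A \emph{metered automaton} $\A$ has a finite set $Q$ of states, a set $Q^0$ of initial states, an even number $\top\ge2$, and finite sets $E$ and $T$ of edges and terminal edges. An edge $e\in E$ has a source, a target, a regular label $F_e\subseteq\Sigma^*$ and a priority in $\{2,\dots,\top\}$. A terminal edge $f\in T$ has a source and an $\omega$-regular label $W_f$.
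\end{mydef}

\begin{mydef}[Language of a metered automaton]
An \emph{$n$-run} is a path with an $n$-bounded sequence of priorities, in which each edge $e$ reads a word of $\inte_n(F_e)$. An infinite word belongs to $\Lang_n(\A)$ if it is read from $Q^0$ in one of two ways:
\begin{enumerate}
\item by an infinite $n$-run in which $\top$ occurs infinitely often;
\item by a finite $n$-run followed by a terminal edge $f$ that reads a word of $\inte_n(W_f)$.
\end{enumerate}
The automaton is \emph{bounded on} $\Psi$ if $\Psi\subseteq\Lang_n(\A)$ for some $n$.
\end{mydef}

When the labels are single letters, boundedness is a limitedness problem for automata with nested counters~\cite{kirsten,games}. When $\A$ is a single terminal edge, it is first-order separation~\cite{pz}.

For the rest of the section we fix $\A$ and an $\omega$-regular language $\Psi$. By (F4), we also fix $\alpha:\Sigma^*\to N$ that recognizes every $F_e$ and saturates $\Psi$ and every $W_f$.

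\subsection{The tracking automaton and its summaries}
\label{sec:summaries}

\begin{mydef}[Tracking automaton]
The \emph{tracking automaton} $\T$ has the states in $Q$ and the states $(e,U)$ with $e\in E\cup T$ and $U\subseteq N$. It has three kinds of transitions:
\begin{itemize}
\item \emph{enter}: from the source of $e$ to $(e,\{1\})$, reading $\epsilon$, with the priority of $e$, or with priority $2$ if $e\in T$;
\item \emph{read}: from $(e,U)$ to $(e,V)$, reading $a\in\Sigma$, with priority $1$, whenever $U\alpha(a)\subseteq V$;
\item \emph{leave}: from $(e,U)$ to the target of $e$, reading $\epsilon$, with priority $0$, whenever $e\in E$ and $\alpha^{-1}(U)\subseteq F_e$.
\end{itemize}
The \emph{profile} of a nonempty finite path is the triple $(p,k,q)$ of its source, its largest priority and its target.
\end{mydef}

Informally, $U$ contains the values that the word read on $e$ could have, as far as a first-order observer knows. The edge can be left only if all these values are allowed.

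\begin{mydef}[Summary]
A \emph{summary} is a pair $(x,\mu)$, where $x\in N$ and $\mu$ is a set of triples $(p,k,q)$ with $p,q$ states of $\T$ and $0\le k\le\top$. Summaries form a finite semigroup $S$ under $(x,\mu)(x',\mu')=(xx',\mu\mu')$, where
\[
\mu\mu'=\{(p,\max(k,k'),q)\mid (p,k,r)\in\mu \text{ and } (r,k',q)\in\mu'\text{ for some }r\}.
\]
For $a\in\Sigma$, the summary $s_a$ consists of $\alpha(a)$ and the profiles of all paths of $\T$ that read $a$.
\end{mydef}

\begin{mydef}[Stabilization relative to a set]
Let $P\subseteq N$. A state $(e,U)$ is \emph{$P$-closed} if $UP\subseteq U$. For an idempotent $s=(x,\mu)$, put $s^{P}=(x,\mu^{P})$. The set $\mu^{P}$ contains the triples $(p,\max(k,l,k'),q)$ such that, for some state $r$,
\[
(p,k,r),\ (r,l,r),\ (r,k',q)\in\mu,
\]
and either $l$ is even, or $l=1$ and $r$ is $P$-closed.
\end{mydef}

Informally, a loop can be repeated any number of times in two cases. Either it resets the counters that it increments, or it stays on one edge and the observer has no need to count its repetitions.

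\begin{lemma}[Properties of stabilization]
\label{lem:stab}
For an idempotent $s$, the summary $s^{P}$ is idempotent and $s\,s^{P}=s^{P}s=s^{P}$.
\end{lemma}

\begin{proof}
Since $\mu\mu=\mu$, the first and the last of the three triples can absorb a triple of $\mu$, and each can be split into two triples of $\mu$. This gives $\mu\mu^{P}=\mu^{P}\mu=\mu^{P}$. We also have $\mu^{P}\subseteq\mu$, so $\mu^{P}\mu^{P}\subseteq\mu^{P}$. Conversely, with the notation of the definition, both $(p,\max(k,l),r)$ and $(r,\max(l,k'),q)$ belong to $\mu^{P}$.
\end{proof}

Subsets of $S$ are multiplied elementwise. We fix $\nu\ge1$ such that $A^\nu$ is idempotent for every $A\subseteq S$.

\begin{mydef}[Saturation]
For $A\subseteq S$, let $P(A)\subseteq N$ be the set of first components of its elements. Let $\langle A\rangle$ be the least subsemigroup of $S$ that contains $A$ and contains $s^{P(A)}$ for each of its idempotents $s$. Put
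\[
A^\sharp=A^\nu\langle A\rangle A^\nu .
\]
The family $\Sat$ is the least family of subsets of $S$ that contains $\{s_a\}$ for all $a\in\Sigma$ and is closed under product and under $A\mapsto A^\sharp$.
\end{mydef}

\begin{mydef}[Lasso]
\label{def:lasso}
A \emph{lasso} is a triple $(s,t,B)$ where $s=(x,\mu)$ belongs to some member of $\Sat$, $B\in\Sat$, and $t=(y,\mu')$ is an idempotent of $\langle B\rangle$. It is \emph{required} if $\alpha^{-1}(x)\,\alpha^{-1}(y)^\omega\subseteq\Psi$. It is \emph{accepted} if $\mu\mu'$ contains a triple $(q_0,k,r)$, with $q_0\in Q^0$, for which one of the following holds:
\begin{itemize}
\item[(a)] $(r,\top,r)\in\mu'$;
\item[(b)] $r=(f,U)$ with $f\in T$, and $\alpha^{-1}(U)\,\alpha^{-1}(P(B))^\omega\subseteq W_f$.
\end{itemize}
\end{mydef}

\subsection{Building counterexamples}
\label{sec:counterexamples}

Fix $n$. We define an automaton $\T_n$ like $\T$, with $\equiv_n$-classes of finite words in place of subsets of $N$. Entering $e$ leads to $(e,\{\epsilon\})$. Reading $a$ leads from $(e,C)$ to $(e,C')$, where $C'$ is the class containing $Ca$. Leaving from $(e,C)$ is allowed if $e\in E$ and $C\subseteq F_e$. Let $\pi$ be the identity on $Q$ and put $\pi(e,C)=(e,\alpha(C))$. Then $\pi$ maps transitions of $\T_n$ to transitions of $\T$ with the same input and priority.

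A path of $\T_n$ is \emph{tame} if its priorities form an $n$-bounded sequence once $0$ and $1$ are deleted. Segments of tame paths are tame. Every $n$-run of $\A$ gives a tame path, obtained by reading the word on each edge letter by letter.

\begin{mydef}[Witness]
A summary $(x,\mu)$ \emph{limits} a word $w\in\Sigma^+$ if $\alpha(w)=x$ and $\mu$ contains the profile of $\pi(\rho)$ for every tame finite path $\rho$ of $\T_n$ that reads $w$. A word $z\in\Sigma^+$ is a \emph{witness} for $A\subseteq S$ if every element of $A$ limits some word of $[z]_n$.
\end{mydef}

If $s$ limits $w$ and $s'$ limits $w'$, then $ss'$ limits $ww'$, as one sees by cutting paths in two. If $z$ is a witness for $A$, then $P(A)\subseteq\alpha([z]_n)$.

\begin{lemma}[Existence of witnesses]
\label{lem:witness}
\begin{enumerate}
\item If $z$ is a witness for $A$, then each element of $\langle A\rangle$ limits a word of $[z^j]_n$ for some $j\ge1$.
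\item Every member of $\Sat$ has a witness.
\end{enumerate}
\end{lemma}

\begin{proof}
Let us first prove statement 1. The property holds on $A$ and is preserved by products. Suppose that an idempotent $s=(x,\mu)$ limits $w\equiv_n z^j$. Then $s$ limits all positive powers of $w$. We show that $s^{P(A)}$ limits $w^m$ when $m$ is large.

Take a tame path reading $w^m$, and mark a point on it at each of the $m-1$ inner boundaries between copies of $w$. By Ramsey's theorem, for $m$ large enough independently of the path, there are $n+2$ marked points with the same state $r$ such that the $n+1$ loops between them have the same largest priority $l$. We have $l\ge1$, since the loops read letters. Tameness excludes an odd $l\ge3$. So $l$ is even or $l=1$.

Suppose $l=1$. The loops then contain no enter transition, so they consist of read transitions only. Hence $r=(e,C)$, and $Cw^i\subseteq C$ for some $i\ge1$. For $u\in C$ we get $u\equiv_n uz^{ij}$, and so by (F2)
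\[
u\equiv_n uz^{ij2^n}\equiv_n uz^{ij2^n}z\equiv_n uz .
\]
It follows that $C[z]_n\subseteq C$, and therefore $\alpha(C)P(A)\subseteq\alpha(C)$. That is, $\pi(r)$ is $P(A)$-closed.

Now cut the path at the two ends of the first loop. Each of the three parts reads a positive power of $w$, so the profiles of their images lie in $\mu$. The profile of the image of the whole path thus lies in $\mu^{P(A)}$. Since $\alpha(w^m)=x$ and $w^m\equiv_n z^{jm}$, statement 1 follows.

Let us now prove statement 2. The letter $a$ is a witness for $\{s_a\}$. If $z$ and $z'$ are witnesses for $A$ and $A'$, then $zz'$ is a witness for $AA'$. Finally, $A^\sharp=A^{\nu2^n}\langle A\rangle A^\nu$. By statement 1, each of its elements limits a word of $[z^j]_n$ with $j\ge2^n$. By (F2), $z^{2^n}$ is a witness for $A^\sharp$.
\end{proof}

\begin{lemma}[Necessity of the lasso condition]
\label{lem:necessary}
If $\Psi\subseteq\Lang_n(\A)$, then every required lasso is accepted.
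\end{lemma}

\begin{proof}
Let $(s,t,B)$ be required, and let $z$ be a witness for $B$. By Lemma~\ref{lem:witness}, $s$ limits some word $u$, and $t$ limits some word $v\equiv_n z^j$. The word $uv^\omega$ belongs to $\Psi$, hence to $\Lang_n(\A)$. Consider the corresponding tame path of $\T_n$, and mark the point after the last letter of each prefix $uv^i$ with $i\ge1$. Since $t$ is idempotent, $st$ limits all these prefixes and $t$ limits all positive powers of $v$.

Suppose first that $\top$ occurs infinitely often. Then two marked points carry the same state $r$ and have an occurrence of $\top$ between them. Condition (a) holds for $\pi(r)$.

Otherwise, the path ends on a terminal edge $f$ that reads a word $w'\in\inte_n(W_f)$. At a late enough marked point the state is $(f,C)$, and $w'=u'v^\omega$ with $u'\in C$. Every word of $C[z]_n^\omega$ is equivalent to $u'z^\omega=u'(z^j)^\omega$, hence to $w'$. So $C[z]_n^\omega\subseteq W_f$. Since $P(B)\subseteq\alpha([z]_n)$ and $\alpha$ saturates $W_f$, condition (b) holds for $(f,\alpha(C))$.
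\end{proof}

\subsection{Building star-free covers}
\label{sec:covers}

For the converse, we allow $\T$ to read a whole word in one step when first-order logic can justify it.

\begin{mydef}[Support]
An \emph{$n$-jump} goes from $(e,U)$ to $(e,V)$, reads a word $v\in\Sigma^+$ such that $U\alpha([v]_n)\subseteq V$, and has priority $1$. An \emph{$n$-path} is a path of enter transitions, leave transitions and $n$-jumps whose priorities form an $n$-bounded sequence.

A word $w\in\Sigma^+$ \emph{$n$-supports} $(x,\mu)$ if $\alpha(w)=x$ and every triple of $\mu$ is the profile of an $n$-path that reads $w$. For $K\subseteq\Sigma^+$ and $A\subseteq S$, we write $K\models A$ if there is an $n$ such that each word of $K$ $n$-supports some element of $A$.
\end{mydef}

An $n$-path is also an $n'$-path for $n'\ge n$. Read transitions are $2$-jumps, so $\{a\}\models\{s_a\}$. If $w$ $n$-supports $s$ and $w'$ $n'$-supports $s'$, then $ww'$ $(n+n')$-supports $ss'$ by (B1). Hence $K\models A$ and $K'\models A'$ imply $KK'\models AA'$. The relation $K\models A$ is preserved by shrinking $K$, by enlarging $A$, and by finite unions on the left. It implies $\alpha(K)\subseteq P(A)$.

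Iteration is handled with trees. Let $G$ be a finite semigroup with a map $g\mapsto g^\circ$ on its idempotents. A \emph{$\circ$-tree} is an ordered tree labeled in $G$, with two kinds of inner nodes. A node with two children is labeled by the product of their labels. A node with three or more children must have the same idempotent label $g$ on all of them, and is labeled $g^\circ$.

Simon's factorization forest theorem~\cite{simonforest} concerns the case where $\circ$ is the identity. It gives an $H_0$, depending only on $G$, such that every nonempty sequence over $G$ is the sequence of leaves of such a tree of height at most $H_0$. The following extension is known in several forms~\cite{simontropical,colcombet}, and we include a proof.

\begin{lemma}[Trees with stabilization]
\label{lem:trees}
Suppose that $g^\circ$ is idempotent and $gg^\circ=g^\circ g=g^\circ$ for every idempotent $g$. Then every nonempty sequence over $G$ is the sequence of leaves of a $\circ$-tree of height at most $|G|(H_0+2)$.
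\end{lemma}

\begin{proof}
Let $\|g\|$ be the size of the two-sided ideal generated by $g$. It does not increase under multiplication. In a finite semigroup, idempotents $g,g'$ with $gg'=g'g=g'$ that generate the same ideal are equal. Hence $g^\circ\ne g$ implies $\|g^\circ\|<\|g\|$.

A \emph{pattern} consists of three consecutive nonempty segments with the same product $g$, where $g$ is idempotent and $g^\circ\ne g$. A sequence without patterns is \emph{calm}. For a calm sequence, the tree given by Simon's theorem is a $\circ$-tree whose root is labeled by the product.

If a sequence is not calm, take its shortest prefix that is not calm. Write this prefix as $\gamma_0\gamma_1\gamma_2\gamma_3$, where $\gamma_1\gamma_2\gamma_3$ is the shortest pattern ending at its last position, with product $g$. By the two minimality conditions, each $\gamma_i$ is calm. The prefix therefore has a $\circ$-tree of height at most $H_0+2$ whose root is labeled by $g^\circ$ or by a multiple of it. Remove the prefix and repeat until the remainder is calm, then build a tree for the remainder if it is nonempty. We call this a round.

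Suppose that all elements of the sequence, except possibly the last, have $\|\cdot\|\le j$. Each $g$ above then has $\|g\|\le j$, since $\gamma_1$ avoids the last position. So all roots produced by the round, except possibly the last, have $\|\cdot\|\le j-1$. We apply the next round to the sequence of roots. After $|G|$ rounds, only one root remains.
\end{proof}

\begin{lemma}[Iteration]
\label{lem:iteration}
If $K\models A$ and $K^+$ is star-free, then $K^+\models\langle A\rangle$.
\end{lemma}

\begin{proof}
Put $P=P(A)$. Choose $n_0$ that establishes $K\models A$ and such that $K^+$ is a union of $\equiv_{n_0}$-classes. Let $n\ge n_0$ and $m\ge3$, and suppose that $w_1,\dots,w_m\in K^+$ all $n$-support the idempotent $s=(x,\mu)$. We claim that $w_1\cdots w_m$ $4n$-supports $s^P$.

Take a triple of $\mu^P$ arising from $(p,k,r)$, $(r,l,r)$ and $(r,k',q)$. Use an $n$-path with the first profile on $w_1$, and one with the last profile on $w_m$. If $l$ is even, use $n$-paths with profile $(r,l,r)$ on $w_2,\dots,w_{m-1}$. Their concatenation is $2n$-bounded by (B2). Otherwise $l=1$ and $r=(e,U)$ is $P$-closed. The word $v=w_2\cdots w_{m-1}$ satisfies $[v]_n\subseteq K^+$, so every element of $\alpha([v]_n)$ is a product of elements of $P$. Hence a single $n$-jump reads $v$ from $r$ to $r$. In both cases the claim follows from (B1).

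Now write a word of $K^+$ as a product of words of $K$, and choose for each factor an element of $A$ that it $n_0$-supports. By Lemma~\ref{lem:stab}, we may apply Lemma~\ref{lem:trees} to these elements, with $G=\langle A\rangle$ and $s^\circ=s^P$. By induction, the word below a node of height $j$ $4^jn_0$-supports the label of that node. The height is bounded independently of the word, and the root is labeled in $\langle A\rangle$.
\end{proof}

The next lemma supplies the star-free iterations that Lemma~\ref{lem:iteration} needs. Its induction follows those of Wilke~\cite{wilke} and of Place and Zeitoun~\cite{pz}.

\begin{lemma}[Star-free covers]
\label{lem:cover}
Let $\F$ be a family of subsets of $S$ closed under product and $\sharp$. Let $\Gamma$ be a nonempty finite alphabet, and let $\tau:\Gamma\to2^{\Sigma^+}$ be a substitution that maps star-free subsets of $\Gamma^+$ to star-free languages. Suppose that $\tau(b)\models A_b$, with $A_b\in\F$, for every $b\in\Gamma$. Then $\Gamma^+$ is a finite union of star-free languages $Z$, each of which satisfies $\tau(Z)\models A$ for some $A\in\F$.
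\end{lemma}

\begin{proof}
Call such a finite union a \emph{cover}, and call the sets $A$ its \emph{values}. Covers of two languages give covers of their union and of their product. We use induction on $(|\F|,|\Gamma|)$, ordered lexicographically.

\emph{Case 1: some $A\in\F$ contains every $A_b$.} This includes the case $|\Gamma|=1$. The language $K=\tau(\Gamma)$ satisfies $K\models A$, and $K^+=\tau(\Gamma^+)$ is star-free. By Lemma~\ref{lem:iteration}, $K^\nu K^+K^\nu\models A^\sharp$. So $\Gamma^+$ is covered by the languages $\Gamma^i$ for $1\le i\le2\nu$, with values $A^i$, and by $\Gamma^\nu\Gamma^+\Gamma^\nu$, with value $A^\sharp$.

\emph{Case 2: $A_b\F=\F=\F A_b$ for every $b$.} Multiplication by $A_b$ on either side permutes $\F$. Hence the idempotent $A_b^\nu$ is the identity $I$ of $\F$. Since $\langle A_b\rangle$ contains $A_b$ and $I$, the set $A_b^\sharp=I\langle A_b\rangle I$ contains both of them. The product of all the sets $A_b^\sharp$, in any order, therefore contains every $A_b$. We are in Case 1.

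\emph{Case 3: $|\Gamma|\ge2$ and $A_a\F\ne\F$ for some $a$.} Put $\Gamma'=\Gamma\setminus\{a\}$ and $\F'=A_a\F$. The family $\F'$ is a proper right ideal of $\F$. It is closed under $\sharp$, because $A^\sharp=A^\nu A^\sharp$ for every $A$.

Case 1 gives a cover of $a^+$ with values $A_a^i$ and $A_a^\sharp=A_a^\nu A_a^\sharp$. The induction hypothesis gives a cover of $(\Gamma')^+$. Their product is a cover of $a^+(\Gamma')^+$ with values in $\F'$. By shrinking its members, we turn it into a partition $(H_c)_{c\in\Theta}$ into star-free languages.

The substitution $\eta:c\mapsto H_c$ maps star-free subsets of $\Theta^+$ to star-free languages. Indeed, a word of $(a^+(\Gamma')^+)^+$ factors uniquely into blocks from $a^+(\Gamma')^+$. The blocks begin at the first position and at each $a$ preceded by another letter. Given a first-order sentence over $\Theta$, restrict its quantifiers to these positions. Replace each test for a letter $c$ by the sentence defining $H_c$, relativized to the block that begins there. Finally, require the word to begin with $a$ and to end in $\Gamma'$. The result defines the image under $\eta$.

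The induction hypothesis now applies to $\F'$, $\Theta$ and $\tau\circ\eta$. Taking images under $\eta$ gives a cover of $(a^+(\Gamma')^+)^+$. Every word of $\Gamma^+$ is a product of a word of $(\Gamma')^+$, a word of $(a^+(\Gamma')^+)^+$ and a word of $a^+$, where up to two factors may be absent. This gives a cover of $\Gamma^+$.

The remaining case, $\F A_a\ne\F$, is symmetric. It uses blocks from $(\Gamma')^+a^+$ and the identity $A^\sharp=A^\sharp A^\nu$.
\end{proof}

\begin{lemma}[Sufficiency of the lasso condition]
\label{lem:sufficient}
If every required lasso is accepted, then $\A$ is bounded on $\Psi$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cover} to $\Sat$, $\Sigma$ and the identity substitution. We obtain an $n$ and, for every $\equiv_n$-class $C\subseteq\Sigma^+$, a set $A_C\in\Sat$ such that each $v\in C$ $n$-supports some $s(v)\in A_C$.

Let $w\in\Psi$. By Ramsey's theorem, $w$ is a product $uv_1v_2\cdots$ of nonempty words such that all the factors $v_i\cdots v_j$ have the same class $C$ and the same chosen summary $t_0$. In particular, $CC\subseteq C$. Put $s=s(u)$, $t=t_0^\nu$ and $B=A_C$. Merge the $v_i$ in groups of $\nu$ and rename the groups $v_1,v_2,\dots$. Each $v_i$ now lies in $C$ and $\nu n$-supports the idempotent $t$.

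Since $\alpha$ saturates $\Psi$, the lasso $(s,t,B)$ is required, and so it is accepted. Let $r$ be the state given by Definition~\ref{def:lasso}, and put $n_1=4\nu n$. There is a $2\nu n$-path from $Q^0$ to $r$ that reads $uv_1$. In case (a), we extend it by loops with profile $(r,\top,r)$ that read $v_2,v_3,\dots$. By (B1) and (B2), the result is an infinite $n_1$-path that reads $w$ and has infinitely many occurrences of $\top$. In case (b), we keep the finite path.

It remains to turn this path into a run of $\A$. A \emph{visit} to an edge $e$ consists of the enter transition and all the jumps that follow it. Let these jumps read $z_1,\dots,z_m$ and end in $(e,U)$. Boundedness at priority $1$ gives $m\le n_1$. The language
\[
J=[z_1]_{n_1}\cdots[z_m]_{n_1}
\]
is star-free, contains the word read during the visit, and satisfies $\alpha(J)\subseteq U$. If a leave transition follows, then $J\subseteq F_e$. In case (b), the last visit ends in $r=(f,U)$. Since $\alpha(C)\subseteq P(B)$, we then have $JC^\omega\subseteq W_f$. This language is star-free by (F3), and it contains the suffix of $w$ that begins with the last visit.

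The languages $J$ and $JC^\omega$ come from a finite collection that does not depend on $w$. Choose $n_2\ge n_1$ such that all of them are unions of $\equiv_{n_2}$-classes. Each visit to an edge $e\in E$ then reads a word of $\inte_{n_2}(F_e)$, and in case (b) the final suffix lies in $\inte_{n_2}(W_f)$. Deleting the priorities $0$ and $1$ keeps the sequence $n_1$-bounded. Hence $w\in\Lang_{n_2}(\A)$.
\end{proof}

\subsection{The checking procedure}
\label{sec:procedure}

\begin{algorithm}[h]
\caption{Checks whether a metered automaton is bounded on $\Psi$.}
\label{alg:bounded}
\begin{algorithmic}[1]
\Procedure{Bounded}{$\A,\Psi$}
\State compute $\alpha$, the automaton $\T$ and the summaries $s_a$;
\State compute $\Sat$ by closing $\{\{s_a\}\mid a\in\Sigma\}$ under product and $\sharp$;
\State \Return whether every required lasso is accepted;
\EndProcedure
\end{algorithmic}
\end{algorithm}

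\begin{theorem}[Boundedness checking correctness]
\label{th:bounded}
A metered automaton is bounded on an $\omega$-regular language $\Psi$ if and only if every required lasso is accepted.
\end{theorem}

\begin{proof}
($\Rightarrow$) is Lemma~\ref{lem:necessary}, and ($\Leftarrow$) is Lemma~\ref{lem:sufficient}.
\end{proof}

\begin{theorem}[Boundedness checking complexity]
\label{th:boundedcomplexity}
If the languages are given by automata and the priorities in unary, Algorithm~\ref{alg:bounded} runs in fourfold exponential time.
\end{theorem}

\begin{proof}
The sizes of $N$, $\T$, $S$ and $2^S$ are at most singly, doubly, triply and fourfold exponential, respectively. The set $A^\nu$ is the unique idempotent power of $A$, so $\nu$ need not be computed. The closures and the list of lassos are obtained in time polynomial in $2^{|S|}$. The tests in Definition~\ref{def:lasso} are inclusions between B\"uchi automata of at most exponential size.
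\end{proof}

\section{Contract computation}
\label{sec:computation}

The computation has two steps. Section~\ref{sec:envelopes} replaces soundness by finitely many choices of an upper bound for each contract. Section~\ref{sec:generation} describes the languages of depth $h$ below such a bound by a metered automaton. Section~\ref{sec:main} gives the procedure, and Section~\ref{sec:products} shows that it does not extend to products of designs.

\subsection{Envelope computation}
\label{sec:envelopes}

Fix a morphism $\beta:\Sigma^*\to M$ that saturates $\Phi$, as in (F4). For $U,V\subseteq M$, put
\[
[U,V]=\{w\in\Sigma^*\mid U\beta(w)\subseteq V\},\qquad
[U,\infty]=\{w\in\Sigma^\omega\mid\beta^{-1}(U)\,w\subseteq\Phi\}.
\]
The first language is regular. By saturation, the second is a finite intersection of left quotients of $\Phi$, so it is $\omega$-regular.

\begin{mydef}[Envelope]
An \emph{envelope} is an assignment $\hat\sigma$ such that $\hat\sigma(X)=[\{1\},V_X]=\beta^{-1}(V_X)$ and $\hat\sigma(Y)=[U_Y,\infty]$, for some sets $V_X,U_Y\subseteq M$.
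\end{mydef}

There are finitely many envelopes, and their soundness is decidable. The following lemma is Conway's argument~\cite{conway,camino}.

\begin{lemma}[Sound envelopes]
\label{lem:envelope}
An assignment is sound if and only if it is contained, contract by contract, in a sound envelope.
\end{lemma}

\begin{proof}
($\Leftarrow$) follows from monotonicity.

($\Rightarrow$) Let $\sigma$ be sound, and put $V_X=\beta(\sigma(X))$. Let $U_Y$ be the image under $\beta$ of the words read, under $\sigma$, on the paths from $Q^0$ to a terminal edge labeled $Y$. Soundness and saturation give $\sigma(Y)\subseteq[U_Y,\infty]$. So $\sigma$ is contained in the resulting envelope $\hat\sigma$.

On any path, a word read on an edge under $\hat\sigma$ can be exchanged for a word with the same image that the edge reads under $\sigma$. For an infinite accepting path, saturation then shows that the original word is in $\Phi$. For a path ending with $Y$, the exchange shows that the prefix lies in $\beta^{-1}(U_Y)$, and the whole word is again in $\Phi$.
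\end{proof}

\begin{proposition}[Claims written in LTL]
\label{prop:ltl}
If $\Phi$ is star-free and a solution exists, then a solution of depth $0$ exists.
\end{proposition}

\begin{proof}
Take $\beta(w)=[w]_n$, where $\Phi$ is a union of $\equiv_n$-classes. By (F1), $\beta$ saturates $\Phi$ and all contracts of all envelopes are star-free. Apply Lemma~\ref{lem:envelope}.
\end{proof}

\subsection{Generation of contracts}
\label{sec:generation}

The construction below adapts Kirsten's reduction of star height to limitedness~\cite{kirsten,games}. An \emph{$\epsilon$-edge} is an edge labeled $\{\epsilon\}$.

\begin{mydef}[Depth gadget]
The graph $\G_h$ has a \emph{main state} for each $U\subseteq M$. For all $U,V$, it has an edge from $U$ to $V$ with label $[U,V]$ and priority $2h+3$. If $h\ge1$, each main state $U$ also has its own copy of $\G_{h-1}$. It is joined to the main state $U$ of that copy by an $\epsilon$-edge of priority $2h+2$ in each direction.

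The language $G_{h,n}(U,V)$ contains the words read by $n$-runs of $\G_h$ from the main state $U$ to the main state $V$.
\end{mydef}

\begin{lemma}[Contracts on finite words]
\label{lem:gadget}
The language $G_{h,n}(U,V)$ is a subset of $[U,V]$ of depth at most $h$. Every subset of $[U,V]$ of depth at most $h$ is contained in $G_{h,n}(U,V)$ for all large $n$.
\end{lemma}

\begin{proof}
The proof is by induction on $h$. Put $R(U)=G_{h-1,n}(U,U)^*$ if $h\ge1$, and $R(U)=\{\epsilon\}$ if $h=0$. A path between main states is $n$-bounded exactly when it uses at most $n$ edges of priority $2h+3$ and each excursion into a copy of $\G_{h-1}$ is $n$-bounded. So $G_{h,n}(U,V)$ is the finite union of the languages
\[
R(U_0)\;\inte_n([U_0,U_1])\;R(U_1)\cdots\inte_n([U_{m-1},U_m])\;R(U_m),
\]
where $0\le m\le n$, $U_0=U$ and $U_m=V$. This gives the first statement.

A language of depth at most $h$ is a finite union of products $K_1\cdots K_m$, where each $K_i$ is star-free or is the star of a language of depth at most $h-1$. It suffices to treat one product contained in $[U,V]$. Put $U_0=U$ and $U_i=U_{i-1}\beta(K_i)$, and let $n>m$ be large.

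If $K_i$ is star-free, then $K_i\subseteq\inte_n([U_{i-1},U_i])$. If $K_i=K^*$, then $U_{i-1}\subseteq U_i$, so the edge from $U_{i-1}$ to $U_i$ can read $\epsilon$. Moreover $K\subseteq[U_i,U_i]$, and the induction hypothesis gives $K_i\subseteq R(U_i)$. Finally $U_m\subseteq V$, so one more edge reads $\epsilon$ and reaches $V$.
\end{proof}

Call a pair $(V,V')$ of subsets of $M$ \emph{admissible} if $1\notin V'$ and $\beta^{-1}(V)\,\beta^{-1}(V')^\omega\subseteq\Phi$. Define
\[
G_{h,n}(U,\infty)=\bigcup_{V}G_{h,n}(U,V)\,\inte_n([V,\infty])\ \cup
\bigcup_{(V,V')\text{ admissible}}G_{h,n}(U,V)\,G_{h-1,n}(\{1\},V')^\omega,
\]
where the second union is omitted if $h=0$.

\begin{lemma}[Contracts on infinite words]
\label{lem:gadgetinf}
Lemma~\ref{lem:gadget} also holds with $\infty$ in place of $V$.
\end{lemma}

\begin{proof}
The first statement follows from Lemma~\ref{lem:gadget} and the definitions. For the second, it suffices to treat one term $KW$ or $K(K')^\omega$ contained in $[U,\infty]$. Put $V=U\beta(K)$, so that $K\subseteq[U,V]$. In the first case, saturation gives $W\subseteq[V,\infty]$, and $W$ is star-free. In the second, saturation shows that $(V,\beta(K'))$ is admissible, and $K'\subseteq[\{1\},\beta(K')]$. In both cases Lemma~\ref{lem:gadget} completes the proof.
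\end{proof}

\begin{mydef}[Metered automaton of an envelope]
Given an envelope $\hat\sigma$ and $h\ge0$, the automaton $\A(\hat\sigma,h)$ has $\top=2h+6$ and is obtained from $\D$ as follows. An edge of $\D$ has \emph{level} $\top$ if it is accepting, and level $\top-2$ otherwise.
\begin{itemize}
\item An edge labeled $a\in\Sigma$ receives the label $\{a\}$, and its level as priority.
\item An edge $(p,X,q)$ is replaced by a copy of $\G_h$, with $\epsilon$-edges from $p$ to the main state $\{1\}$ and from the main state $V_X$ to $q$. Both have the level of the edge as priority.
\item A terminal edge $(p,Y)$ is replaced by a copy of $\G_h$, with an $\epsilon$-edge of priority $\top-2$ from $p$ to the main state $U_Y$. Each main state $V$ receives a terminal edge labeled $[V,\infty]$. If $h\ge1$, we also add a copy of $\G_{h-1}$ for each admissible pair $(V,V')$. Its main state $\{1\}$ is reached from $V$ by an $\epsilon$-edge of priority $\top-2$, and from its own main state $V'$ by an $\epsilon$-edge of priority $\top$.
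\end{itemize}
The assignment $\sigma_n$ is given by $\sigma_n(X)=G_{h,n}(\{1\},V_X)$ and $\sigma_n(Y)=G_{h,n}(U_Y,\infty)$.
\end{mydef}

\begin{lemma}[Language of the metered automaton]
\label{lem:language}
$\Lang_n(\A(\hat\sigma,h))=\Lang(\D,\sigma_n)$.
\end{lemma}

\begin{proof}
Odd priorities occur only inside the gadgets, and all the edges that connect gadgets have larger, even priorities. A path is therefore $n$-bounded exactly when each of its traversals of a gadget is. Since $\top$ does not occur inside a gadget, an accepting run has one of three forms. It follows an infinite accepting path of $\D$, or it ends with a terminal edge $[V,\infty]$, or it traverses the copy for an admissible pair infinitely often. The last two forms give the two unions in $G_{h,n}(U_Y,\infty)$.
\end{proof}

\subsection{The contract computation procedure}
\label{sec:main}

\begin{algorithm}[h]
\caption{Computes a solution of depth at most $h$.}
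\label{alg:contracts}
\begin{algorithmic}[1]
\Procedure{Contracts}{$\D,\Psi,\Phi,h$}
\For{each sound envelope $\hat\sigma$}
\If{\Call{Bounded}{$\A(\hat\sigma,h),\Psi$}}
\State find the least $n\ge2$ with $\Psi\subseteq\Lang(\D,\sigma_n)$; \label{line:search}
\State \Return $\sigma_n$;
\EndIf
\EndFor
\State \Return ``no solution of depth at most $h$'';
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Contract computation correctness]
\label{th:main}
Given a design $\D$, $\omega$-regular languages $\Psi$ and $\Phi$, and $h\ge0$, Algorithm~\ref{alg:contracts} terminates. It returns a solution of depth at most $h$ if and only if one exists. In particular, the existence of LTL contracts is decidable. Moreover, one can decide whether any solution exists and, if so, compute the least depth of a solution.
\end{theorem}

\begin{proof}
($\Rightarrow$) Suppose that $\A(\hat\sigma,h)$ is bounded on $\Psi$ for a sound envelope $\hat\sigma$. By Lemma~\ref{lem:language}, $\Psi\subseteq\Lang(\D,\sigma_n)$ for some $n$. The contracts of $\sigma_n$ are effectively regular or $\omega$-regular, so the search in Line~\ref{line:search} is effective and terminates. By Lemmas~\ref{lem:gadget} and~\ref{lem:gadgetinf}, $\sigma_n$ has depth at most $h$ and is contained in $\hat\sigma$. It is therefore a solution.

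($\Leftarrow$) Let $\sigma$ be a solution of depth at most $h$. By Lemma~\ref{lem:envelope}, it is contained in a sound envelope $\hat\sigma$. By Lemmas~\ref{lem:gadget} and~\ref{lem:gadgetinf}, it is contained in $\sigma_n$ for some $n$. Hence
\[
\Psi\subseteq\Lang(\D,\sigma)\subseteq\Lang(\D,\sigma_n)=\Lang_n(\A(\hat\sigma,h)),
\]
and by Theorem~\ref{th:bounded} the test succeeds.

Finally, by Lemma~\ref{lem:envelope}, a solution exists exactly when some envelope is a solution, which is decidable. Envelopes have finite depth. In that case, trying $h=0,1,2,\dots$ finds the least depth.
\end{proof}

\begin{theorem}[Contract problem complexity]
\label{th:maincomplexity}
With $\Psi$ and $\Phi$ given by B\"uchi automata, the contract problem is decidable in time bounded by a tower of exponentials of fixed height in the size of the input, which includes $h$.
\end{theorem}

\begin{proof}
The monoid $M$ has at most exponential size. The number of envelopes and the size of each $\A(\hat\sigma,h)$ are at most exponential in a polynomial of $|M|$, $h$ and the size of the input. Soundness and admissibility are inclusions of $\omega$-regular languages. Line~\ref{line:search} is not needed to obtain the answer, so Theorem~\ref{th:boundedcomplexity} gives the bound.
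\end{proof}

\begin{corollary}[Finite words and star height over star-free languages]
\label{cor:finite}
Let $L\subseteq(\Sigma\cup\X)^*$ and $L_0,L_1\subseteq\Sigma^*$ be regular. It is decidable whether $L_0\subseteq\sigma(L)\subseteq L_1$ holds for some assignment $\sigma$ of star-free languages to the unknowns, and more generally for some assignment of depth at most a given $h$. In particular, the depth of a regular language is computable, and so is the least depth of a language lying between two regular languages $L_0\subseteq L_1$.
\end{corollary}

\begin{proof}
Take an automaton for $L$ and two new letters $\#$ and $\$$. From each final state, add an edge $\#$ to a new state that carries an accepting loop $\$$. This loop is the only accepting edge. Put $\Psi=L_0\#\$^\omega$ and $\Phi=L_1\#\$^\omega$. A solution over the larger alphabet remains a solution when its contracts are intersected with $\Sigma^*$. This does not increase the depth, since the intersection can be applied to the atoms. Theorem~\ref{th:main} now applies. For the last statement, take $L=\{X\}$.
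\end{proof}

\subsection{Designs that run in lockstep}
\label{sec:products}

The language of a synchronous product is the intersection of the languages of its components. Intersection destroys Lemma~\ref{lem:envelope}, and language equations with Boolean operations are known to be undecidable~\cite{okhotin}. A short argument shows that restricting the contracts to LTL does not help.

\begin{proposition}[Undecidability for products]
\label{prop:product}
Given designs $\D_1$ and $\D_2$ over the same unknowns and $\omega$-regular languages $\Psi$ and $\Phi$, it is undecidable whether some assignment $\sigma$ of depth $0$ satisfies $\Psi\subseteq\Lang(\D_1,\sigma)\cap\Lang(\D_2,\sigma)\subseteq\Phi$.
\end{proposition}

\begin{proof}
No algorithm separates the deterministic Turing machines that accept the empty input from those that halt and reject it. Following Post~\cite{post}, write configurations cyclically over an alphabet $\Gamma$. A machine then gives words $z_0,z_1$ and finitely many rules $(u,v)$, each rewriting $uw$ to $wv$, with the following properties. If the machine accepts, $z_1$ is derivable from $z_0$. If it rejects, only finitely many words are derivable, and $z_1$ is not among them.

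Consider the conditions
\[
X\cup X'=\Gamma^*,\qquad X\cap X'=\emptyset,\qquad z_0\notin X',\qquad z_1\notin X,
\]
together with $Xv\cap uX'\cap u\Gamma^*v=\emptyset$ for each rule $(u,v)$. They say that $X'$ is the complement of $X$, and that $X$ contains $z_0$, avoids $z_1$ and is closed under the rules. If the machine accepts, they cannot be satisfied. If it rejects, the finite set of derivable words and its complement satisfy them, and both are star-free.

The $i$-th condition has the form $L_{0,i}\subseteq E_{1,i}\cap E_{2,i}\subseteq L_{1,i}$, where $L_{0,i},L_{1,i}\subseteq\Gamma^*$ are regular and $E_{1,i},E_{2,i}$ are finite unions of products of letters and unknowns. With new letters $\#_i$, $\#$ and $\$$, let $\D_j$ describe $\bigcup_i\#_iE_{j,i}\#\$^\omega$. Define $\Psi$ and $\Phi$ in the same way from the $L_{0,i}$ and the $L_{1,i}$. The first condition keeps the new letters out of the contracts, so the solutions are exactly the assignments that satisfy all the conditions.
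\end{proof}

\end{document}
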